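\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\cN}{\mathcal N}\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}\newcommand{\cZ}{\mathcal Z}
\newcommand{\sC}{\mathsf C}\newcommand{\sP}{\mathsf P}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\iden}{\mathbbm 1}\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\lmax}{\lambda_{\max}}\newcommand{\bi}{\mathbf i}

\title{Sharp asymptotics for the Gaussian mean width of quantum channel images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
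The weighted Gaussian mean width of the set of outputs of $n$ uses of a quantum channel was introduced by Singh, who bounded it to within a factor of order $\sqrt n$. We find its exact leading term as $n\to\infty$, for every fixed non-constant finite-dimensional channel and every fixed full-rank weighting state. Once the exponential growth is divided out, the width converges, grows like $\sqrt{\ln n}$, or grows like $\sqrt n$, according as the single-use image touches a certain sphere in zero, one, or several points. We give the constant in each case. In the convergent case it is the norm of a Jacobi matrix fixed by two discrete invariants, and we list exactly which limits occur. Those below $2$ are the numbers $2\cos(\pi/k)$, $k\geq3$. Arbitrarily large limits also occur, although free probability never predicts more than $2$. The same three orders of growth govern the tensor powers of any Gaussian Hermitian matrix whose coefficients are not all proportional.
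\end{abstract}

\tableofcontents

\section{Introduction}

The states that can leave $n$ independent uses of a quantum channel $\cN:\cL(A)\to\cL(B)$ form the convex set
\begin{equation}
 I_n(\cN):=\{\cN^{\otimes n}(\rho):\rho\in\cD(A^{\otimes n})\}.
\end{equation}
Singh \cite{Singh1} proposed to measure this set in the Euclidean geometry $\langle Y,Z\rangle_\sigma=\Tr(Y\sigma^{-1/2}Z\sigma^{-1/2})$ of a full-rank state $\sigma$, through the Gaussian mean width
\begin{equation}
 w_{G,\sigma^{\otimes n}}(I_n(\cN)):=\E\max_{\omega\in I_n(\cN)}\langle G_n,\omega\rangle_{\sigma^{\otimes n}},
\end{equation}
where $G_n$ is a standard Gaussian vector for this inner product. For maximally mixed $\sigma$, this is, up to scale, the expected largest energy that a noisy state can have under a GUE Hamiltonian. Such widths underlie the converse bounds on identification in \cite{Singh1,Singh2}.

The exponential growth of the width is set by the \emph{singular operator} $Q=Q_{\cN,\sigma}$ of \cite{Singh1}, which we recall in Eq.~\eqref{eq:Q}. Put
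\begin{equation}
 q:=\|Q\|_\infty,\qquad w_n:=q^{-n/2}\,w_{G,\sigma^{\otimes n}}(I_n(\cN)).
\end{equation}
When $\sigma$ is the image of a full-rank input, \cite[Theorem 1.1]{Singh1} gives
\begin{equation}\label{eq:old}
 \sqrt{(1-q^{-n})/2\pi}\;\leq\; w_n\;\leq\;\sqrt{2n\log_2 d_A}.
\end{equation}
The noiseless classical bit has $w_n\sim\sqrt{2n\ln2}$, and the noiseless qubit has $w_n\to2$ (both with $\sigma=\iden/2$). We ask what happens for all other channels. Which property of a channel decides whether the factor $\sqrt n$ is present, and what does $w_n$ converge to when it is absent?

The set $I_1(\cN)$ lies in the ball $\|\omega\|_\sigma^2\leq q$. We call $\omega\in I_1(\cN)$ a \emph{contact point} if $\|\omega\|_\sigma^2=q$. There are at most $d_A$ contact points (Lemma~\ref{lem:contact}), and their number decides the first question. For the second, let $\cS:=\cN^*(\cL^{\rm sa}(B))$ be the space of input observables that can be measured at the output. For integers $D,L\geq1$, define
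\begin{align}
 \sC_D&:=\{v\in A: O_1\cdots O_Dv\text{ is independent of the order of the factors, for all }O_j\in\cS\},\nonumber\\
 \sP_L&:=\{v\in A:(q\iden-Q)\,O_1\cdots O_{L-1}v=0\text{ for all }O_j\in\cS\},\label{eq:CP}
\end{align}
and put $\sP_\infty:=\bigcap_L\sP_L$. For $1\leq D\leq L\leq\infty$ with $D$ finite, let $J_{D,L}$ be the symmetric tridiagonal matrix, indexed by the integers $0\leq k\leq L$, with zero diagonal and
\begin{equation}\label{eq:J}
 (J_{D,L})_{k-1,k}=\sqrt{b_k},\qquad b_k:=\begin{cases}k,&k\leq D,\\1,&k>D.\end{cases}
\end{equation}
Write $\beta_{D,L}:=\|J_{D,L}\|_\infty$.

\begin{theorem}\label{thm:main}
Let $\cN$ be a finite-dimensional quantum channel whose output is not constant, let $\sigma$ be a full-rank output state, and let $m$ be the number of contact points. As $n\to\infty$:
\begin{enumerate}
\item[(i)] If $m=0$, then $w_n\to\beta:=\max\{\beta_{D,L}: D\leq L,\ \sC_D\cap\sP_L\neq\{0\}\}<\infty$.
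\item[(ii)] If $m=1$, then $w_n\sim\gamma\sqrt{2\ln n}$, where $\gamma\in(0,\infty)$ is given by Eq.~\eqref{eq:gamma}.
\item[(iii)] If $m\geq2$, then $w_n\sim\sqrt{2n\ln m}$.
\end{enumerate}
\end{theorem}

Both $m$ and $\beta$ are read off from a single use of the channel. The constant $\gamma$ involves a finite, channel-dependent number of uses. Although channels vary continuously, the limit in (i) ranges over a countable set, which we determine completely (see Table~\ref{tab}).

\begin{theorem}\label{thm:values}
The finite limits of $w_n$, over all pairs $(\cN,\sigma)$ as in Theorem~\ref{thm:main}, are exactly the numbers $\beta_{D,L}$. Each is attained by a measurement channel with $\sigma=\cN(\iden/d_A)$. These numbers are unbounded, and those smaller than $2$ are exactly $2\cos(\pi/k)$ for $k=3,4,\dots$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
 &$L=1$&$L=2$&$L=3$&$L=4$&$L=\infty$\\\hline
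$D=1$&$1$&$\sqrt2$&$(1+\sqrt5)/2$&$\sqrt3$&$2$\\
$D=2$&--&$\sqrt3$&$2\cos(\pi/12)$&$2$&$\sqrt{2+\sqrt5}$
\end{tabular}
\caption{Some of the limits $\beta_{D,L}$. The squares of the limits below $2$ are the discrete values in Jones's index theorem \cite{Jones}. Here they arise as norms of weighted paths.}\label{tab}
\end{table}

The quantity $w_n$ is the expected top eigenvalue of a Gaussian matrix series, and $\sqrt n$ is the dimensional factor in the noncommutative Khintchine inequality \cite{LPP}. The question of when this factor can be dropped was studied by Tropp \cite{Tropp}. The intrinsic freeness theory of Bandeira, Boedihardjo and van Handel \cite{BBvH} compares such a series with a free semicircular model, whose norm in our normalization is at most $2$. The error in \cite[Theorem 1.2]{BBvH} tends to zero here precisely when $s_0^2<q$, where $s_0$ is the largest $\sigma$-weighted singular value of $\cN$. For the qubit depolarizing channel, this means $p<1-1/\sqrt3$. These inequalities were recently sharpened by Fock space methods \cite{BKNPW}. For Pauli and Majorana coefficients there are also specialized results on the spectral density \cite{ES} and the spectral edge \cite{BKM,He}. Our contribution is the classification for arbitrary channels, and we claim no priority for special cases accessible to those methods. The limits above $2$ show that the classification cannot follow from a comparison with the free model.

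To prove (i), we write each term of the Wick expansion as a sequence of creations and annihilations of auxiliary registers. This representation is standard \cite{BS}, and Fock space representations are used for norm bounds in \cite{BKNPW}. In our setting each term is an $n$th tensor power, so only sequences that lose almost no norm can contribute. We show that the sequences losing none are rigid: they build and dismantle a stack of height at most $L$, whose entries can be removed in any order as long as the height is at most $D$. A compactness argument transfers this count to moments of order $n^2$. Part (iii) reduces to a form of Derrida's random energy model \cite{Derrida}. The subset constraints in (ii) are of the kind found in its nonhierarchical version \cite{BK}.

\subsection{Outline}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation and expresses the width as a matrix series.
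\item Section~\ref{sec:main} proves Theorem~\ref{thm:main}.
\item Section~\ref{sec:ex} treats standard channels and proves Theorem~\ref{thm:values}.
\item Section~\ref{sec:disc} covers other geometries, identification codes, and general Gaussian matrices.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
All channels act between finite-dimensional spaces. We write $\cL(A)$, $\cL^{\rm sa}(A)$ and $\cD(A)$ for the operators, Hermitian operators and states on $A$, and $d_A=\dim A$. The Hilbert--Schmidt adjoint of $\cN$ is $\cN^*$. The operator norm is $\|\cdot\|_\infty$, and $\|\cdot\|$ is the Euclidean norm of a vector. The phrase \emph{with high probability} means with probability tending to one as $n\to\infty$.

\subsection{Weighted Euclidean geometries}
Choose a $\sigma$-orthonormal basis $G_0=\sigma,G_1,\dots,G_r$ of $\cL^{\rm sa}(B)$, and put $\cN^{*,\sigma}(Y):=\cN^*(\sigma^{-1/2}Y\sigma^{-1/2})$. The singular operator is
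\begin{equation}\label{eq:Q}
 Q:=\sum_i\cN^{*,\sigma}(G_i)^2 .
\end{equation}
The Hermitian matrices $M_i:=q^{-1/2}\cN^{*,\sigma}(G_i)$ span $\cS$. Since $\cN^*$ is unital, they satisfy
\begin{equation}\label{eq:family}
 M_0=\alpha\iden\ \text{ for some }\alpha>0,\qquad R:=\sum_iM_i^2\leq\iden .
\end{equation}
Here $R=Q/q$ has norm one. We will also restrict the $M_i$ to invariant subspaces, so we work with any Hermitian family obeying \eqref{eq:family}. For such a family, $\sC_D$ and $\sP_L$ are defined by \eqref{eq:CP}, with $\cS$ the real span of the $M_i$ and with $\iden-R$ in place of $q\iden-Q$. Because $\iden\in\cS$, both chains of subspaces are decreasing. Also, $\sC_1=A$.

Let $E:=\R^{r+1}$. For $x\in E^{\otimes k}$, put $M(x):=\sum_{\bi}x_{\bi}M_{i_1}\otimes\cdots\otimes M_{i_k}$. The coordinates of $q^{-n/2}\cN^{\otimes n}(\rho)$ in the product basis are $\Tr\rho(M_{i_1}\otimes\cdots\otimes M_{i_n})$. Therefore
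\begin{equation}
 w_n=\E\lmax(X_n),\qquad X_n:=M(g),
\end{equation}
where $g$ is a standard Gaussian vector in $E^{\otimes n}$. A \emph{contact vector} is a nonzero $v\in A$ with $M_iv=z_iv$ for all $i$, for some unit vector $z\in E$.

\begin{lemma}\label{lem:contact}
(a) Every $\omega\in I_1(\cN)$ has $\|\omega\|_\sigma^2\leq q$. The contact points correspond bijectively to the unit vectors $z\in E$ that are joint eigenvalues of the $M_i$. In particular, $m\leq d_A$.

(b) A family obeying \eqref{eq:family} has no contact vector if and only if $\sC_j\cap\sP_j=\{0\}$ for some $j$.
\end{lemma}
\begin{proof}
(a) We have $q^{-1}\|\cN(\rho)\|_\sigma^2=\sum_i(\Tr\rho M_i)^2\leq\Tr\rho R\leq1$. Equality holds throughout exactly when every $M_i$ has zero variance in $\rho$ and $z=(\Tr\rho M_i)_i$ is a unit vector. Distinct joint eigenvalues have orthogonal eigenspaces.

(b) A contact vector lies in every $\sC_j\cap\sP_j$. Conversely, if none of these decreasing subspaces is zero, they contain a common $v\neq0$. On the invariant subspace generated by $v$, the $M_i$ commute and $R=\iden$. Any joint eigenvector in that subspace is a contact vector.
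\end{proof}

Thus, when $m=0$, only finitely many $D$ occur in Theorem~\ref{thm:main}(i). For each of them, $\sC_D\cap\sP_L$ is either zero for large $L$ or nonzero for $L=\infty$. Since $\beta_{D,L}$ is nondecreasing in both indices and at most $2\sqrt D$, the maximum defining $\beta$ exists. It ranges over a nonempty set because $\sC_1\cap\sP_1\neq\{0\}$. For a family with $\sP_1=\{0\}$, we set $\beta:=1$ by convention.

\subsection{Gaussian estimates}
We use three textbook facts \cite{BLM}. If $f$ is $\varrho$-Lipschitz and $g$ is standard Gaussian, then $\operatorname{Var}f(g)\leq\varrho^2$ and
\begin{equation}\label{eq:conc}
 \Pr\{\pm(f(g)-\E f(g))>t\}\leq e^{-t^2/2\varrho^2}.
\end{equation}
The expected maximum of $N$ independent standard Gaussians is $(1+o(1))\sqrt{2\ln N}$. Finally, if $N$ centered jointly Gaussian variables satisfy $\E(\xi_a-\xi_b)^2\geq2c$ for all $a\neq b$, then their expected maximum is at least $\sqrt c$ times that of $N$ independent standard Gaussians (Sudakov--Fernique).

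The map $g\mapsto\lmax(M(g))$ on $E^{\otimes n}$ is Lipschitz with constant $\varrho_n$, where
\[
 \varrho_n^2:=\max_{\|u\|=1}\E\langle u,X_nu\rangle^2\leq\|\E X_n^2\|_\infty\leq1 .
\]
Put $\mu_n:=(\E\|X_n\|_\infty^{2n^2})^{1/2n^2}$. A standard Gaussian has $2p$th moment at least $p!\geq(p/e)^p$. Applying this to $\langle u,X_nu\rangle$ with $p=n^2$ gives
\begin{equation}\label{eq:rho}
 \varrho_n\leq\sqrt e\,\mu_n/n .
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Moments and histories}\label{sec:hist}
In this subsection we use only that the $M_i$ are Hermitian and that $R\leq\iden$.

For a finite set $\Lambda$ of labels, let $A_\Lambda:=A\otimes\bigotimes_{a\in\Lambda}F_a$, where each $F_a$ is a copy of $\C^{r+1}$. For $a\notin\Lambda$, define
\begin{equation}
 V_a:A_\Lambda\to A_{\Lambda\cup\{a\}},\qquad V_a\psi:=\sum_i(M_i\psi)\otimes|i\rangle_a ,
\end{equation}
where $M_i$ acts on the factor $A$. Since $V_a^*V_a=R$, this is a contraction.

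A \emph{history} over $\Lambda$ is a finite sequence of moves. A move either \emph{opens} a new label $a$, by applying $V_a$, or \emph{closes} a label $a$ that is currently present, by applying $V_a^*$. The names of new labels are immaterial, so exactly one opening move is available at each step. Hence there are at most $(|\Lambda|+\ell)^\ell$ histories of length $\ell$. Let $K_h$ be the product of the operators along $h$. We call $h$ \emph{lossless} for $\psi\neq0$ if $\|K_h\psi\|=\|\psi\|$. Equivalently, every move preserves the norm of the current vector.

A history is \emph{closed} if it starts and ends with no labels. Closed histories of length $2p$ correspond to pairings of $\{1,\dots,2p\}$, by pairing the times at which each label is opened and closed. For such a history, $K_h$ is the sum of $M_{i_{2p}}\cdots M_{i_1}$ over all index sequences that are constant on pairs. Wick's formula factorizes over the $n$ sites and gives
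\begin{equation}\label{eq:wick}
 \E X_n^{2p}=\sum_{h\text{ closed, of length }2p}K_h^{\otimes n}.
\end{equation}

\begin{proposition}\label{prop:moments}
Fix integers $\ell\geq1$ and $N\geq0$. Suppose that, for every $\Lambda$ and every nonzero $\psi\in A_\Lambda$, at most $N$ histories of length $\ell$ are lossless for $\psi$. Then
\[
 \limsup_{n\to\infty}\mu_n\leq(N+1)^{1/\ell}.
\]
\end{proposition}
\begin{proof}
We first find $\delta\in(0,1)$, \emph{independent of $\Lambda$}, such that for every unit $\psi\in A_\Lambda$, at most $N$ histories of length $\ell$ have $\|K_h\psi\|^2>1-\delta$.

Take distinct histories $h_0,\dots,h_N$ of length $\ell$ over $\Lambda$. Let $\Lambda_0\subseteq\Lambda$ consist of the initial labels closed by at least one of them, so that $|\Lambda_0|\leq\ell(N+1)$. Then
\[
 \frac1{N+1}\sum_{j=0}^NK_{h_j}^*K_{h_j}=\Theta\otimes\iden
\]
for a positive contraction $\Theta$ on $A_{\Lambda_0}$. If $\Theta$ had eigenvalue one, all $N+1$ histories would be lossless for the eigenvector. Hence $\|\Theta\|_\infty<1$. Up to renaming labels, only finitely many operators $\Theta$ arise. Any $\delta\in(0,1)$ with $\|\Theta\|_\infty\leq1-\delta$ for all of them has the required property.

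Put $p=\ell n^2$. For all large $n$, all $\Lambda$ with $|\Lambda|\leq2p$, and all $\psi\in A_\Lambda$, it follows that
\[
 \sum_{h\text{ of length }\ell}\|K_h\psi\|^n\leq\bigl(N+(2p+\ell)^\ell(1-\delta)^{n/2}\bigr)\|\psi\|^n\leq(N+1)\|\psi\|^n .
\]
Cut each history of length $2p$ over $\emptyset$ into $2p/\ell$ pieces, and apply this bound to each piece, starting from the last. We get $\sum_h\|K_hv\|^n\leq(N+1)^{2p/\ell}$ for every unit $v\in A$. For an orthonormal basis $(e_j)$ of $A$ and closed $h$, convexity gives $|\Tr K_h|^n\leq d_A^{n-1}\sum_j\|K_he_j\|^n$. By \eqref{eq:wick},
\[
 \E\|X_n\|_\infty^{2p}\leq\E\Tr X_n^{2p}\leq d_A^n(N+1)^{2p/\ell}.
\]
Since $p\geq n^2$, we conclude that $\mu_n\leq d_A^{n/2p}(N+1)^{1/\ell}$, and $n/2p\to0$.
\end{proof}

\subsection{Lossless histories}
We now use $M_0=\alpha\iden$ to describe all lossless histories. The operators $Z_a:=\alpha^{-1}\langle0|_a$ satisfy
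\begin{equation}\label{eq:Z}
 Z_aV_a=\iden,\qquad Z_aV_b=V_bZ_a\quad(a\neq b).
\end{equation}
For $\phi\neq0$, write $\phi\xrightarrow{a}\psi$ if $\psi=V_a\phi$ and $\|\psi\|=\|\phi\|$. The norm condition says that $\phi$ lies in $\sP_1$ tensored with the other registers. In this case $\phi=V_a^*\psi=Z_a\psi$, and we call $a$ \emph{removable} from $\psi$. Since $V_a$ is a contraction, closing $a$ preserves the norm of $\psi$ exactly when $a$ is removable.

\begin{lemma}\label{lem:diamond}
If $\phi\xrightarrow{a}\psi$ and $b\neq a$ is removable from $\psi$, then $b$ is removable from $\phi$.
\end{lemma}
\begin{proof}
Let $\chi\xrightarrow{b}\psi$. Then $\phi=Z_aV_b\chi=V_bZ_a\chi$. As $Z_a$ does not act on $A$, the vector $Z_a\chi$ lies in $\sP_1$ tensored with the other registers, just as $\chi$ does. Hence $Z_a\chi\xrightarrow{b}\phi$.
\end{proof}

The next lemma is a linear version of an elementary fact about pattern-closed permutation groups (cf.\ \cite{AB}).

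\begin{lemma}\label{lem:sym}
Let $1\leq j<k$ and $v\in A$. Suppose that, for all indices $i_1,\dots,i_k$, the vector $M_{i_k}\cdots M_{i_1}v$ is unchanged when the factor $M_{i_j}$ is moved to the far left. Then $v\in\sC_k$.
\end{lemma}
\begin{proof}
We use induction on $k$; the case $k=2$ is the definition. For $k\geq3$, choose $l\notin\{j,k\}$, set $i_l=0$, and cancel $\alpha$. This gives the hypothesis for $k-1$, so $v\in\sC_{k-1}$. The function $\bi\mapsto M_{i_k}\cdots M_{i_1}v$ is therefore invariant under all permutations of positions that fix $k$. It is also invariant under one permutation that moves $k$. Together these generate the symmetric group.
\end{proof}

Assume for the rest of this subsection that there is no contact vector. A \emph{root} is a nonzero vector $\phi\in A_\Lambda$ with no removable label. Let $H_\phi\subseteq A$ be the support of its marginal on $A$, and define its \emph{type} $(D,L)$ by
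\[
 L:=\sup\{j:H_\phi\subseteq\sP_j\},\qquad D:=\sup\{j\leq L:H_\phi\subseteq\sC_j\},
\]
with $\sup\emptyset=0$. By Lemma~\ref{lem:contact}(b), $D$ is bounded by a constant $D_*$ that depends only on the family. If $L\geq1$, then $\beta_{D,L}\leq\beta$.

For distinct new labels $a_1,\dots,a_k$, the vector $V_{a_k}\cdots V_{a_1}\phi$ has the same norm as $\phi$ exactly when $H_\phi\subseteq\sP_k$, that is, when $k\leq L$. We then call it a \emph{stack of height $k$} over $\phi$. The root itself is the stack of height zero. Every nonzero vector is a stack over some root, since we can close removable labels until none is left.

\begin{lemma}\label{lem:stack}
Let $\psi$ be a stack of height $k$ over a root $\phi$ of type $(D,L)$. The opening move is lossless for $\psi$ exactly when $k<L$. The number of lossless closing moves is $b_k$ from \eqref{eq:J} if $k\geq1$, and zero if $k=0$. Each of them produces a stack of height $k-1$ over $\phi$.
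\end{lemma}
\begin{proof}
The first claim was noted above. Write $\psi=V_{a_k}\cdots V_{a_1}\phi$. If a label of $\phi$ were removable from $\psi$, repeated use of Lemma~\ref{lem:diamond} would make it removable from $\phi$. So only the $a_j$ can be removable. If $a_j$ is removable, closing it gives $Z_{a_j}\psi$. By \eqref{eq:Z}, this is the stack with $V_{a_j}$ omitted.

The label $a_k$ is always removable. If $k\leq D$, then $\psi$ does not depend on the order of the $V_{a_j}$, so all $k$ labels are removable. Conversely, suppose that $a_j$ is removable for some $j<k$. Then $\psi=V_{a_j}Z_{a_j}\psi$. Comparing components gives the hypothesis of Lemma~\ref{lem:sym} for every $v\in H_\phi$. Hence $H_\phi\subseteq\sC_k$, and $k\leq D$.
\end{proof}

Lossless histories are thus counted by walks on the heights $0\leq k\leq L$. An up step has multiplicity $1$, and a down step from $k$ has multiplicity $b_k$. Put $c_k:=b_1\cdots b_k$ and $c_0:=1$, so that $1\leq c_k\leq D_*!$. A step from $k$ to $k'=k\pm1$ then has multiplicity $\sqrt{c_k/c_{k'}}\,(J_{D,L})_{kk'}$. Consequently, the number of lossless histories of length $\ell$ that lead from height $k$ to height $k'$ is
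\begin{equation}\label{eq:count}
 \sqrt{c_k/c_{k'}}\;(J_{D,L}^{\,\ell})_{kk'} .
\end{equation}
If $L=0$, there are no lossless moves at all.

\subsection{Images without contact points}

\begin{theorem}\label{thm:zero}
If a family obeys \eqref{eq:family} and has no contact vector, then $\limsup_n\mu_n\leq\beta$ and $\varrho_n=O(1/n)$. If moreover $\|R\|_\infty=1$, then $\E\lmax(X_n)\to\beta$.
\end{theorem}
\begin{proof}
Sum \eqref{eq:count} over the at most $2\ell+1$ possible final heights. This shows that every nonzero vector has at most $(2\ell+1)\sqrt{D_*!}\,\beta^\ell$ lossless histories of length $\ell$. Apply Proposition~\ref{prop:moments} and let $\ell\to\infty$ to get $\limsup_n\mu_n\leq\beta$. The bound on $\varrho_n$ follows from \eqref{eq:rho}. Since $w_n=\E\lmax(X_n)\leq\mu_n$, it remains to bound $w_n$ from below.

Choose a unit vector $v\in\sC_D\cap\sP_L$ with $\beta_{D,L}=\beta$. It has no labels, so it is a root. Its type dominates $(D,L)$, so the Jacobi matrix $J$ of its type has norm $\beta$. Consider a closed history $h$. If $h$ is lossless for $v$, then $K_hv=v$ by Lemma~\ref{lem:stack}. Otherwise $|\langle v,K_hv\rangle|<1$. For fixed $p$, Eqs.~\eqref{eq:wick} and \eqref{eq:count} therefore give
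\[
 \E\|X_n\|_\infty^{2p}\geq\E\langle v^{\otimes n},X_n^{2p}v^{\otimes n}\rangle=\sum_h\langle v,K_hv\rangle^n\longrightarrow(J^{2p})_{00}.
\]
On the other hand, $X_n$ and $-X_n$ have the same law, and
\[
 \|X_n\|_\infty\leq w_n+|\lmax(X_n)-w_n|+|\lmax(-X_n)-w_n| .
\]
By \eqref{eq:conc} and $\varrho_n\to0$, the last two terms tend to zero in $L^{2p}$. Hence $\liminf_nw_n\geq(J^{2p})_{00}^{1/2p}$. The first basis vector is cyclic for $J$, so the right side tends to $\|J\|_\infty=\beta$ as $p\to\infty$.
\end{proof}

This proves Theorem~\ref{thm:main}(i).

\subsection{Images with contact points}\label{sec:contact}
Let $z^{(1)},\dots,z^{(m)}\in E$ be the unit joint eigenvalues, with $m\geq1$. Let $A'$ be the orthogonal complement of their eigenspaces. It is invariant under the $M_i$, and the restricted family $M_i'$ has no contact vector.

The matrix $X_n$ is block diagonal, with blocks indexed by words $\mathbf s\in\{1,\dots,m,*\}^n$. Here $*$ stands for $A'$, and is omitted if $A'=\{0\}$. If $\mathbf s$ has $k$ stars, its block is $M'(g_{\mathbf s})$, up to multiplicity. The vector $g_{\mathbf s}\in E^{\otimes k}$ is obtained by contracting $g$ with $z^{(s_t)}$ at each unstarred site $t$, so it is standard Gaussian.

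By Theorem~\ref{thm:zero}, there is a constant $c$ such that, for all $k\geq1$, the top eigenvalue of such a block has mean at most $c$ and Lipschitz constant at most $\min\{1,c/k\}$. There are at most $n^km^n$ words with $k$ stars. Apply \eqref{eq:conc} and a union bound. With probability at least $1-\sum_{k\geq1}n^{-k}$, every block with $k\geq1$ stars satisfies
\begin{equation}\label{eq:blocks}
 \lmax(M'(g_{\mathbf s}))\leq c+\min\{1,c/k\}\sqrt{2n\ln m+4k\ln n}.
\end{equation}
Since $\operatorname{Var}\lmax(X_n)\leq1$, a bound on $\lmax(X_n)$ that holds with high probability also holds for its mean, up to an additive constant.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
The $m^n$ words without stars give scalar standard Gaussians $g_{\mathbf s}$. With high probability, all of them are at most $\sqrt{2n\ln m+2\ln n}$. Together with \eqref{eq:blocks}, this gives $w_n\leq\sqrt{2n\ln m}+O(\sqrt{\ln n})$.

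The unit vectors $z^{(j)}$ are distinct and share the coordinate $z_0^{(j)}=\alpha>0$. Hence $\theta:=\max_{j\neq l}|\langle z^{(j)},z^{(l)}\rangle|<1$. Greedily choose at least $m^n/(nm)^{\lceil\sqrt n\rceil}$ words without stars at pairwise Hamming distance at least $\sqrt n$. The corresponding Gaussians have correlations at most $\theta^{\sqrt n}\to0$. The Sudakov--Fernique inequality gives $w_n\geq(1-o(1))\sqrt{2n\ln m}$.
\end{proof}

Now let $m=1$ and $z:=z^{(1)}$. For $x\in E^{\otimes k}$ and $T\subseteq\{1,\dots,k\}$, let $x^T$ be the component of $x$ in $(z^\perp)^{\otimes T}\otimes z^{\otimes T^c}$. Define
\begin{align}
 \cB_k&:=\Bigl\{x\in E^{\otimes k}:\sum_{T\subseteq U}\|x^T\|^2\leq|U|\ \text{ for all }U\subseteq\{1,\dots,k\}\Bigr\},\label{eq:B}\\
 \gamma_k&:=\max_{x\in\cB_k}\lmax(M(x)),\qquad\gamma:=\sup_{k\geq1}\gamma_k.\label{eq:gamma}
\end{align}
The proof below shows that $\gamma_k=\gamma$ for all large $k$.

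\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The set $\cB_1$ is the unit ball of $z^\perp$. If $\gamma_1=0$, then $M$ vanishes on $z^\perp$, so $M_i=z_iM(z)$ for all $i$. Taking $i=0$ gives $M(z)=\iden$. All $M_i$ would then be scalar, and the output of $\cN$ would be constant. Hence $\gamma_1>0$.

For a set $S$ of $k$ sites, let $g_S\in E^{\otimes k}$ be the contraction of $g$ with $z$ at every site outside $S$. The matrix $M(g_S)$ consists of the blocks whose stars lie in $S$. For $n\geq k$, it follows that
\[
 Y_{n,k}:=\max_{|S|=k}\lmax(M(g_S))
\]
is the largest eigenvalue among all blocks with at most $k$ stars. Lemma~\ref{lem:gauss} shows that $Y_{n,k}/\sqrt{2\ln n}\to\gamma_k$ in probability for each fixed $k$. In particular, $\gamma_k$ is nondecreasing.

By \eqref{eq:blocks}, with high probability all blocks with more than $k$ stars have top eigenvalue at most $c+2c\sqrt{(\ln n)/k}$. Whenever $c\sqrt{2/k}<\gamma_1$, we conclude that $\lmax(X_n)/\sqrt{2\ln n}\to\gamma_k$ in probability. So $\gamma_k=\gamma$ for all such $k$, and the variance bound gives $w_n/\sqrt{2\ln n}\to\gamma$.
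\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Qubit and injective channels}

\begin{corollary}\label{cor:qubit}
Suppose that $d_A=2$ and $\cS$ is not commutative, or that $d_A\geq2$ and $\cN$ is injective as a linear map. Then $w_n\to2$ if $Q$ is a multiple of the identity, and $w_n\to1$ otherwise.
\end{corollary}
\begin{proof}
In the first case, a nonzero commutator of Hermitian $2\times2$ matrices is invertible. In the second, $\cS=\cL^{\rm sa}(A)$. In both cases $\sC_2=\{0\}$, so $m=0$ and only $D=1$ occurs. In both cases the span of $\cS v$ is all of $A$ for every $v\neq0$. Hence $\sP_2=\{0\}$ unless $Q=q\iden$, in which case $\sP_\infty=A$. Finally, $\beta_{1,1}=1$ and $\beta_{1,\infty}=2$.
\end{proof}

The singular operators computed in \cite[Section 4]{Singh1} now give the following asymptotics, for every fixed noise parameter $0<p<1$ in the conventions of that paper.
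\begin{center}
\begin{tabular}{l|l|l}
Channel&$\sigma$&$w_{G,\sigma^{\otimes n}}(I_n(\cN))\sim$\\\hline
Depolarizing&$\iden/2$&$2\,(1+3(1-p)^2)^{n/2}$\\
Pauli $XY$&$\iden/2$&$2\,(4-8p+6p^2)^{n/2}$\\
Erasure&the minimizer of $q$&$2\,(2-p)^n$\\
Amplitude damping&$\cN(\iden/2)$&$2\,\bigl(1+\sqrt{(1-p)/(1+p)}\bigr)^n$
\end{tabular}
\end{center}
For amplitude damping, every other diagonal $\sigma$ has a non-scalar singular operator, and the constant drops from $2$ to $1$. For the Pauli $XY$ channel at $p=1$, there are two contact points, and the constant is replaced by $\sqrt{2n\ln2}$.

\subsection{Binary classical inputs}
Let $\cN(\rho)=\rho_{00}\omega_0+\rho_{11}\omega_1$ with $\omega_0\neq\omega_1$. Then $Q=\operatorname{diag}(\|\omega_0\|_\sigma^2,\|\omega_1\|_\sigma^2)$. If the two norms are equal, then $m=2$ and $w_n\sim\sqrt{2n\ln2}$. If $\|\omega_1\|_\sigma<\|\omega_0\|_\sigma$, then $m=1$ and
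\begin{equation}
 \gamma^2=\max_{j\geq1}\,j\,(s^{2j}-t^{2j}),\qquad s:=\frac{\|\omega_1\|_\sigma}{\|\omega_0\|_\sigma},\quad t:=\frac{\langle\omega_0,\omega_1\rangle_\sigma}{\|\omega_0\|_\sigma^2}.
\end{equation}
To see this, let $y\in E$ be the second joint eigenvalue, so that $\|y\|=s$ and $\langle y,z\rangle=t$. The eigenvalues of $M(x)$ are the inner products of $x$ with tensor products of copies of $y$ and $z$. If $y$ occurs $j$ times and $x\in\cB_k$, Cauchy--Schwarz bounds this inner product by $\sqrt j\,\|y^{\otimes j}-t^jz^{\otimes j}\|=\sqrt{j(s^{2j}-t^{2j})}$. For $k=j$, equality holds for the positive multiple of $y^{\otimes j}-t^jz^{\otimes j}$ that has norm $\sqrt j$. This vector belongs to $\cB_j$, because the sum in \eqref{eq:B} is a convex function of $|U|$ that vanishes at $0$ and equals $j$ at $j$.

\subsection{Channels attaining every limit}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
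By Theorem~\ref{thm:main}, every finite limit is some $\beta_{D,L}$. Fix $D\leq L$. We construct a channel that attains this value.

\emph{The construction.} Start with the subsets $x\subseteq\{1,\dots,2D\}$ of size at most $D$. Give $x$ the level $|x|$, and join subsets that differ in one element. If $L<\infty$, attach to each vertex of level $D$ a path of $L-D$ new vertices, with levels $D+1,\dots,L$. If $L=\infty$, join each vertex of level $D$ to its complement by a path with four new interior vertices.

Let $A$ have an orthonormal basis $(e_x)$ indexed by the vertices. For $1\leq i\leq2D$, take the matrix that sends $e_x$ to $e_{x\triangle\{i\}}$ when $x$ and $x\triangle\{i\}$ are both original vertices, and kills all other basis vectors. For each new edge $\{y,y'\}$, take $\sqrt D\,(|e_y\rangle\langle e_{y'}|+|e_{y'}\rangle\langle e_y|)$. Call all these matrices $H_1,\dots,H_N$. They are Hermitian, traceless, and of norm at most $\sqrt D$. The matrix $\sum_jH_j^2$ is diagonal. Its entries are $D$ at vertices of level $L$, and $2D$ elsewhere.

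Let $\cN$ measure the POVM $\{(\iden\pm H_j/\sqrt D)/2N\}_{j,\pm}$. Then $\sigma=\cN(\iden/d_A)$ is maximally mixed, $\cS$ is spanned by $\iden$ and the $H_j$, and
\[
 Q=\iden+\frac1{ND}\sum_jH_j^2 .
\]

\emph{The invariants.} A product of the $H_j$ sends each basis vector to a multiple of a basis vector, and two distinct basis vectors never have nonzero proportional images. So there are no cancellations. If $L<\infty$, it follows that $\sP_j$ is spanned by the vertices of level at most $L-j$. If $L=\infty$, then $\sP_\infty=A$.

A product of at most $D$ generators kills $e_\emptyset$ if it contains a new-edge generator. Otherwise it sends $e_\emptyset$ to the basis vector of the symmetric difference of its indices. Thus $e_\emptyset\in\sC_D\cap\sP_L$.

Suppose that $v\in\sC_{D+1}\cap\sP_{D+1}$ has a nonzero coordinate at a vertex $x$. There is a walk of length at most $D+1$ from $x$ to a new vertex $y$, whose first edge does not touch $y$. Indeed, if $L<\infty$, go up $D+1$ levels. If $L=\infty$ and $x$ has level below $D$, go up to the first new vertex. In the remaining cases, take two steps along an attached path.

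Apply the generators of this walk to $v$ in order. The result has a nonzero coordinate at $y$. If the first generator is applied last instead, that coordinate is zero, because this generator kills $e_y$. This contradicts $v\in\sC_{D+1}$.

Hence $\sC_{D+1}\cap\sP_{D+1}=\{0\}$, so $m=0$. Every pair $(D',L')$ in the maximum defining $\beta$ has $D'\leq D$ and $L'\leq L$. Therefore $\beta=\beta_{D,L}$.

\emph{The values.} We have $\beta_{D,L}\geq\sqrt D$, so the limits are unbounded. For $D=1$, the matrix $J_{1,L}$ is the adjacency matrix of a path, and $\beta_{1,L}=2\cos(\pi/(L+2))$. The characteristic polynomials of $J_{2,2}$, $J_{2,3}$, $J_{2,4}$ and $J_{3,3}$ are
\[
 x^3-3x,\qquad x^4-4x^2+1,\qquad x(x^2-1)(x^2-4),\qquad x^4-6x^2+3 .
\]
Their largest roots are $2\cos(\pi/6)$, $2\cos(\pi/12)$, $2$ and $\sqrt{3+\sqrt6}>2$. By monotonicity, all remaining values are at least $2$.
\end{proof}

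For the last entry of Table~\ref{tab}, let $\tau^{-2}=(1+\sqrt5)/2$ with $\tau>0$. The matrix $J_{2,\infty}$ has a positive eigenvector whose entries decay like $\tau^k$ from $k=2$ on. Its eigenvalue is $\tau+\tau^{-1}=\sqrt{2+\sqrt5}$, which is the norm by the Schur test.

\section{Discussion}\label{sec:disc}

\subsection{Other product geometries and identification}
The weighting state entered the proofs only through \eqref{eq:family}. Let $\langle Y,Z\rangle_W=\Tr(YW(Z))$ be any Euclidean structure on $\cL^{\rm sa}(B)$, as in \cite[Section 5.1]{Singh1}. Choosing the first basis vector proportional to $W^{-1}(\iden_B)$ again makes $M_0$ a positive scalar. Theorem~\ref{thm:main} therefore holds for the geometries $W^{\otimes n}$, with $Q_{\cN,W}$ in place of $Q$.

The proof of \cite[Theorem 3.8]{Singh1} bounds the size $N$ of an identification code with errors $\lambda_1+\lambda_2<1$ by
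\[
 \log N\leq Cq^nw_n^2/(1-\lambda_1-\lambda_2)^2,
\]
with $C$ universal. Theorem~\ref{thm:main} replaces the factor $n$ that results from \eqref{eq:old} by a constant when $m=0$, and by $\ln n$ when $m=1$. This does not change any capacity bound. At fixed errors, the entanglement-assisted capacity is already known to be a strong converse rate \cite{Singh2}.

\subsection{Arbitrary coefficient matrices}
The three orders of growth persist without a scalar coefficient. Let $M_0,\dots,M_r$ be any Hermitian matrices with $\|R\|_\infty=1$. Let $\cZ$ be the set of unit vectors $z\in\C^{r+1}$ for which there are unit vectors $u,v$ with $M_iv=z_iu$ for all $i$.

\begin{proposition}\label{prop:general}
Suppose that the $M_i$ are not all multiples of one matrix. Then $\E\|X_n\|_\infty$ is of order $1$, $\sqrt{\ln n}$ or $\sqrt n$, according as $\cZ$ meets zero, one, or at least two complex lines through the origin. The implied constants depend on the family.
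\end{proposition}
\begin{proof}
Let $\cZ=\emptyset$, and write $V$ for $V_a$ acting on $A$. Suppose that for every $k$ some unit vector has $k$ lossless closing moves. Its marginal on $AF_a$ is supported in $V(\ker(\iden-R))$ for each of these $k$ labels. Averaging over the labels gives a $k$-extendible state with that support. A limit point of these states is $k$-extendible for every $k$, and hence separable \cite{DPS}. So $Vv=u\otimes z$ for some unit vectors $u,v,z$, which is a contradiction. Proposition~\ref{prop:moments} with $\ell=1$ now shows that $\mu_n$ is bounded. This argument needs only $R\leq\iden$. For the lower bound, apply the Gaussian inequality $\E\|\xi\|\geq\sqrt{2/\pi}\,(\E\|\xi\|^2)^{1/2}$ \cite[Lemma A.3]{Singh1} to $\xi=X_nv^{\otimes n}$, where $v$ is a unit vector with $Rv=v$.

Suppose that $\cZ$ meets exactly one line. If $M_iv=z_iu$, then $\langle v,M_iu\rangle=\bar z_i$, and $\sum_i\|M_iu\|^2\leq1$ forces $M_iu=\bar z_iv$. So the line is closed under conjugation, and it contains a real unit vector $z$. For this $z$, any such $u$ and $v$ lie in the sum of the joint eigenspaces for $z$ and $-z$. On the orthogonal complement of these eigenspaces, the previous paragraph and \eqref{eq:rho} apply. Up to sign, the blocks of $X_n$ depend only on the set of starred sites. The argument for \eqref{eq:blocks} with $m=1$, applied to both signs, gives the upper bound. For the lower bound, use Lemma~\ref{lem:gauss} with $k=1$. Here $\gamma_1>0$, since the $M_i$ are not all multiples of $M(z)$.

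Finally, let $z^{(1)},z^{(2)}\in\cZ$ satisfy $\theta:=|\langle z^{(1)},z^{(2)}\rangle|<1$. For each of the $2^n$ tensor products $\zeta$ of these two vectors, $\sum_{\bi}g_{\bi}\zeta_{\bi}$ is a matrix element of $X_n$ between unit vectors. Distinct products have squared distance at least $2(1-\theta)$. With $g'$ an independent copy of $g$, Sudakov--Fernique gives
\[
 2\,\E\|X_n\|_\infty\geq\E\max_\zeta\bigl(\langle g,\operatorname{Re}\zeta\rangle+\langle g',\operatorname{Im}\zeta\rangle\bigr)\geq(1-o(1))\sqrt{2(1-\theta)n\ln2}.
\]
The matching upper bound is the noncommutative Khintchine inequality \cite{LPP}.
\end{proof}

For example, the anticommuting pair $\sigma_x/\sqrt2,\ \sigma_z/\sqrt2$ has $(1,\pm i)/\sqrt2\in\cZ$, so its tensor powers grow like $\sqrt n$. After adjoining any nonzero multiple of the identity and renormalizing, Theorem~\ref{thm:zero} gives the limit $2$. Thus trace preservation, which supplies the scalar coefficient, has a real effect on the width of a channel image.

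We have not determined the constants in Proposition~\ref{prop:general}. Our proof of Theorem~\ref{thm:main}(i) also gives no rate of convergence. A rate would be the first step toward describing the crossover between the three regimes when the channel varies with $n$.

\appendix
\section{Technical lemma}

\begin{lemma}\label{lem:gauss}
Fix $k\geq1$, a unit vector $z\in E$ with $\dim E\geq2$, and a continuous function $f:E^{\otimes k}\to\R$. With $g_S$ and $\cB_k$ as in Section~\ref{sec:contact},
\[
 \max_{|S|=k}f\bigl(g_S/\sqrt{2\ln n}\bigr)\longrightarrow\max_{x\in\cB_k}f(x)\qquad\text{in probability.}
\]
\end{lemma}
\begin{proof}
The components $g^T$, for $T\subseteq\{1,\dots,n\}$, are independent standard Gaussian vectors. For $S=\{t_1<\dots<t_k\}$ and $T\subseteq\{1,\dots,k\}$, put $S(T):=\{t_j:j\in T\}$. Then $(g_S)^T=g^{S(T)}$, under the natural identification.

For fixed $U$, the sum $\sum_{T\subseteq U}\|g^{S(T)}\|^2$ is a chi-squared variable with a fixed number of degrees of freedom. It depends only on $S(U)$, which takes at most $n^{|U|}$ values. For each $\varepsilon>0$, a union bound shows that with high probability this sum is at most $2(|U|+\varepsilon)\ln n$ for all $S$ and $U$. The compact sets obtained by replacing $|U|$ with $|U|+\varepsilon$ in \eqref{eq:B} decrease to $\cB_k$ as $\varepsilon\to0$. This proves the upper bound.

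For the lower bound, fix $x\in\cB_k$ and $0<\tau<1$. Take $k$ consecutive disjoint intervals of $\lfloor n/k\rfloor$ sites, and consider only sets $S$ with one site in each interval. Let $\mathcal E_S$ be the event that
\[
 \bigl\|g^{S(T)}-\tau\sqrt{2\ln n}\,x^T\bigr\|\leq1\qquad\text{for all }T\neq\emptyset .
\]
These conditions are independent. By the formula for the Gaussian density, the condition for $T$ has probability $p_T=n^{-\tau^2\|x^T\|^2+o(1)}$.

If $S$ and $S'$ agree exactly in the intervals indexed by $U$, their events share exactly the conditions with $T\subseteq U$. Such pairs form a fraction at most $\lfloor n/k\rfloor^{-|U|}$ of all pairs. The number $N$ of events $\mathcal E_S$ that occur therefore satisfies
\[
 \frac{\E N^2}{(\E N)^2}\leq1+\sum_{U\neq\emptyset}\lfloor n/k\rfloor^{-|U|}\prod_{\emptyset\neq T\subseteq U}p_T^{-1}
 \leq1+\sum_{U\neq\emptyset}n^{-(1-\tau^2)|U|+o(1)}\longrightarrow1,
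\]
where we used $x\in\cB_k$. So $N>0$ with high probability. Since $x^\emptyset=0$ and $g^\emptyset$ is a single standard Gaussian, some $g_S/\sqrt{2\ln n}$ is then within $o(1)$ of $\tau x$, with high probability. Let $\tau\to1$ and maximize over $x$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} M.~D. Atkinson and R.~Beals. Permutation involvement and groups. \emph{Q. J. Math.} 52, 2001.
\bibitem{BBvH} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023. arXiv:2108.06312.
\bibitem{BKNPW} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.
\bibitem{BKM} A.~Basu, P.~K. Kothari, and S.~Midha. Sharp bounds on ground state energy of the SYK model. arXiv:2607.27185, 2026.
\bibitem{BK} E.~Bolthausen and N.~Kistler. On a nonhierarchical version of the generalized random energy model. \emph{Ann. Appl. Probab.} 16, 2006.
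\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BS} M.~Bo\.zejko and R.~Speicher. An example of a generalized Brownian motion. \emph{Commun. Math. Phys.} 137, 1991.
\bibitem{Derrida} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.
\bibitem{DPS} A.~C. Doherty, P.~A. Parrilo, and F.~M. Spedalieri. Complete family of separability criteria. \emph{Phys. Rev. A} 69, 022308, 2004.
\bibitem{ES} L.~Erd\H os and D.~Schr\"oder. Phase transition in the density of states of quantum spin glasses. \emph{Math. Phys. Anal. Geom.} 17, 2014.
\bibitem{He} Y.~He. Free energy and spectral edge of the SYK model. arXiv:2607.18998, 2026.
\bibitem{Jones} V.~F.~R. Jones. Index for subfactors. \emph{Invent. Math.} 72, 1983.
\bibitem{LPP} F.~Lust-Piquard and G.~Pisier. Non commutative Khintchine and Paley inequalities. \emph{Ark. Mat.} 29, 1991.
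\bibitem{Singh1} S.~Singh. Gaussian mean width strong converse bound on the classical identification capacity of quantum channels. arXiv:2606.05032, 2026.
\bibitem{Singh2} S.~Singh. The entanglement-assisted transmission capacity is a strong converse bound for identification. arXiv:2608.11000, 2026.
\bibitem{Tropp} J.~A. Tropp. Second-order matrix concentration inequalities. \emph{Appl. Comput. Harmon. Anal.} 44, 2018.
\end{thebibliography}
\end{document}
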